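\documentclass[prl,aps,twocolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Tr{\operatorname{Tr}}
\def\>{\rangle}
\def\<{\langle}
\def\id{\mathsf{id}}
\def\one{\mathds{1}}
\def\mE{\mathcal{E}}
\def\Ex{\mathbb{E}}
\def\frec{f_{\mathrm{rec}}}

\begin{document}

\title{On complete positivity and the quantum data-processing inequality\\ for typical system-environment evolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An initially correlated quantum system has completely positive reduced dynamics for every joint evolution exactly when it obeys the data-processing inequality for every joint evolution. We ask what happens for one Haar-random evolution. Suppose that the dimension of the final environment is at least the logarithm of that of the final system. We prove that the best completely positive model is then no better, up to a universal factor in mean fidelity, than one of two naive models: rebuild the environment from the system, or discard the input. For many copies of a non-Markov configuration, this gives a sharp threshold in the ratio of the final dimensions, above which every completely positive model typically has exponentially small fidelity. The data-processing inequality survives on a further interval, whose length is the initial system-reference mutual information. When the steered states of the system are tomographically complete and admit a linear assignment map, we also find the threshold for exact complete positivity in closed form.
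\end{abstract}

\maketitle

When a quantum system starts out correlated with its environment, its evolution need not be described by a completely positive (CP) map~\cite{pechukas,alicki,dsl}. Buscemi~\cite{buscemi} identified the harmless correlations by adding a reference $R$ to the system $Q$ and the environment $E$. He proved that three properties of a configuration $\rho_{RQE}$ are equivalent: all joint evolutions $V:QE\to Q'E'$ give CP reduced dynamics; none of them increases the mutual information between reference and system; and $\rho_{RQE}$ is a Markov state, that is, $I(R;E|Q)=0$.

The first two properties concern \emph{all} evolutions, and the one that exposes a non-Markov configuration in the proof is very special, as it hands the whole environment over to the system. One may then ask what a \emph{typical} evolution does. Does it expose the correlations as well? And do complete positivity and the data-processing inequality still fail together?

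Earlier work leaves this open. The robust version of the equivalence in Ref.~\cite{bdw} again ranges over all evolutions. Ref.~\cite{sm} exhibits a non-Markov configuration whose reduced dynamics are CP for all evolutions that preserve the dimensions. On the side of typicality, the decoupling theorem~\cite{hp,adhw,dbwr} says when a random evolution erases the correlations with the reference. In that case the reduced dynamics are approximately CP for a trivial reason. In a similar spirit, random multi-time processes with a large environment are almost Markovian~\cite{fmp} (see also Ref.~\cite{bms}). The converse of the decoupling theorem, however, rules out only the channels that ignore their input. To rule out complete positivity one has to deal with every channel on $Q$, including those tailored to the evolution that was drawn.

Here we show that such tailoring gains at most a constant factor. Our setting is that of Ref.~\cite{buscemi}, with the evolution chosen at random:
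\begin{enumerate}
\item A configuration $\rho_{RQE}$ is given, together with final dimensions $k=d_{Q'}\ge2$ and $\ell=d_{E'}$ such that $k\ell\ge d_Qd_E$.
\item An isometry $V:QE\to Q'E'$ is drawn from the Haar measure. The choice $k=d_Q$, $\ell=d_E$ is a random unitary that leaves both dimensions unchanged.
\item The environment is discarded, which leaves the state $\sigma_{RQ'}=\Tr_{E'}[V\rho_{RQE}V^\dag]$.
\item An observer who knows both $\rho_{RQE}$ and $V$ looks for the channel $\mE:Q\to Q'$ for which $(\id_R\otimes\mE)(\rho_{RQ})$ is closest to $\sigma_{RQ'}$.
\end{enumerate}

Our main result determines, up to a universal factor, how well the observer can do. We then apply it to many copies of a configuration, where exact complete positivity, approximate complete positivity and the data-processing inequality turn out to have three thresholds, which are in general distinct. Two examples close the paper, and all proofs are in the Supplemental Material.

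\medskip
\textit{Notation and known facts.}---Systems are finite dimensional and logarithms are in base two. A channel is a CP trace-preserving (CPTP) map. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, $F(\omega,\tau)=\|\sqrt\omega\sqrt\tau\|_1$ for the fidelity, and $S(QE|R)=S(RQE)-S(R)$ for the conditional entropy. The quality of the best CP model is
\begin{equation}\label{eq:f}
f(V)=\max_{\mE:Q\to Q'}F\big(\sigma_{RQ'},(\id_R\otimes\mE)(\rho_{RQ})\big).
\end{equation}
The reduced dynamics are CPTP, in the sense of Ref.~\cite{buscemi}, if and only if $f(V)=1$.

We also need the fidelity of recovery~\cite{sw,fr},
\begin{equation}
\frec=\max_{\mathcal R:Q\to QE}F\big(\rho_{RQE},(\id_R\otimes\mathcal R)(\rho_{RQ})\big),
\end{equation}
where $\mathcal R$ ranges over channels. It equals one if and only if $I(R;E|Q)=0$~\cite{hjpw}. It is also multiplicative: its value on $\rho_{RQE}^{\otimes n}$ is $\frec^n$~\cite{bt}.

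\medskip
\textit{The best completely positive model.}---The observer always has two strategies. The first is to rebuild the environment with the optimal $\mathcal R$, apply $V$, and discard $E'$. Since channels do not decrease fidelity, this achieves at least $\frec$. The second is to throw $Q$ away and prepare the maximally mixed state, which achieves
\begin{equation}
f_0(V)=F\big(\sigma_{RQ'},\rho_R\otimes\one_{Q'}/k\big).
\end{equation}
Both strategies look wasteful. The first reconstructs degrees of freedom that are about to be discarded, and the second uses none of the information that $Q$ holds about $R$. Yet nothing does substantially better.

\begin{theorem}\label{th:one}
Let $\rho_{RQE}$ be any configuration. For every $V$ one has $f(V)\ge\max\{\frec,f_0(V)\}$. If $V$ is Haar distributed and $\ell\ge\log k$, then
\begin{equation}\label{eq:main}
\Ex f(V)\le16\,\frec+49\,\Ex f_0(V).
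\end{equation}
\end{theorem}

The constants depend neither on the state nor on any dimension, and we have not optimized them. The proof uses semidefinite duality to turn the maximum over channels into a problem about Gaussian matrices with operator coefficients. It then relies on two tools from operator space theory: a moment estimate of Haagerup--Thorbj{\o}rnsen type~\cite{ht}, and the noncommutative Khintchine inequality for the trace norm~\cite{lpp,hm}. We prove the versions that we need.

\medskip
\textit{Many copies and the data-processing inequality.}---Let now a single Haar-random $V$ act on the systems $Q^nE^n$ of $\rho_{RQE}^{\otimes n}$. From here on we assume that $\frac1n\log k$ and $\frac1n\log\ell$ converge to finite positive limits, and we set
\begin{equation}\label{eq:x}
x=\lim_{n\to\infty}\frac1n\log\frac k\ell .
\end{equation}
For evolutions that preserve the dimensions, $x=\log(d_Q/d_E)$. We say that an event holds \emph{typically} if its probability tends to one. Two values of $x$, both computed on a single copy, will matter:
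\begin{equation}
x_{\rm CP}=S(QE|R),\qquad x_{\rm DP}=x_{\rm CP}+I(R;Q).
\end{equation}

\begin{theorem}\label{th:two}
Suppose that $I(R;E|Q)>0$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $x<x_{\rm CP}$, then $\Ex f(V)\to1$.
\item If $x>x_{\rm CP}$, then $\Ex f(V)\to0$ exponentially in $n$. If moreover $x<x_{\rm CP}-2\log\frec$, then $\Ex f(V)\le49\,\Ex f_0(V)$ for all large $n$.
\item Suppose also that $I(R;Q)>0$. The data-processing inequality $I(R^n;Q')_\sigma\le nI(R;Q)_\rho$ typically holds if $x<x_{\rm DP}$, and typically fails if $x>x_{\rm DP}$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) follow from standard computations~\cite{page,hp,adhw} and are included for comparison. The new part is (b). By Markov's inequality, it makes $f(V)$ exponentially small for all but an exponentially small fraction of evolutions.

The two halves of Buscemi's equivalence thus behave differently. The link between complete positivity and Markovianity becomes stronger. For $x>x_{\rm CP}$, one random evolution distinguishes Markov configurations, for which $f(V)=1$, from all others, for which typically $f(V)\to0$. The formula for the threshold does not involve $I(R;E|Q)$, so arbitrarily weak non-Markovianity is enough. The link with the data-processing inequality breaks. On the whole interval $x_{\rm CP}<x<x_{\rm DP}$, almost every evolution decreases the mutual information, and yet produces a state almost orthogonal to everything that a channel on $Q^n$ can produce. Just above $x_{\rm CP}$, access to $Q^n$ is worth only a constant factor.

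\medskip
\textit{Exact complete positivity.}---Below $x_{\rm CP}$ the dynamics are approximately CP. When are they exactly so? Call a linear map $\Lambda$, from operators on $Q$ to operators on $QE$, an \emph{assignment map}~\cite{pechukas,alicki} if
\[
\rho_{RQE}=(\id_R\otimes\Lambda)(\rho_{RQ}).
\]
Call $\rho_{RQ}$ \emph{tomographically complete} if the states steered on $Q$ by measurements on $R$ span all operators on $Q$. In that case there is at most one assignment map. If there is one, it sends steered states to states, so its Choi operator
\[
L=\sum_{q,q'}\Lambda(|q\>\<q'|)\otimes|q\>\<q'|
\]
is Hermitian and satisfies $\Tr_{QE}L=\one$, the trace being over the output. Moreover, $L\ge0$ exactly when $\rho_{RQE}$ is Markov. For $d_R=d_Q$, a generic configuration is tomographically complete and has an assignment map, because $X_R\mapsto\Tr_R[X_R\rho_{RQ}]$ is generically bijective.

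\begin{theorem}\label{th:three}
Suppose that $I(R;E|Q)>0$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If there is no assignment map, then for every $n$ the reduced dynamics are CPTP with probability zero.
\item Suppose that $\rho_{RQ}$ is tomographically complete and that there is an assignment map. Let
\begin{equation}\label{eq:exact}
x_{\rm ex}=-\log\max\big\{\|L\|,\ \|\Tr_{QE}L^2\|\big\}.
\end{equation}
The reduced dynamics are typically CPTP if $x<x_{\rm ex}$, and typically not CPTP if $x>x_{\rm ex}$.
\end{enumerate}
\end{theorem}

The closest relatives of (b) are the positivity thresholds for partially transposed and block-modified Wishart matrices~\cite{aubrun,bn}. Under the hypotheses of (b), Theorems~\ref{th:two} and~\ref{th:three} give $x_{\rm ex}\le x_{\rm CP}\le x_{\rm DP}$. We make no claim at the thresholds themselves, nor about the exact threshold when assignment maps exist but are not unique.

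\medskip
\textit{First example: exchange of one excitation.}---Let a qubit, maximally entangled with the reference, pass part of its excitation to a second qubit. For $0<\eta<1$, this leaves the pure configuration
\[
\tfrac1{\sqrt2}\big(|000\>+\sqrt\eta\,|110\>+\sqrt{1-\eta}\,|101\>\big)_{RQE}.
\]
The assignment map inverts the amplitude damping channel and then applies its dilation. Up to an isometry on the output,
\[
L=|w\>\<w|-(\eta^{-1}-1)|01\>\<01|,
\]
with $|w\>=|00\>+\eta^{-1/2}|11\>$. This operator is not positive, so the configuration is not Markov. With $h_2$ the binary entropy, one finds
\begin{align*}
x_{\rm ex}&=-\log(1-\eta^{-1}+2\eta^{-2}),\\
x_{\rm CP}&=-1,\\
x_{\rm DP}&=h_2(\eta/2)-h_2((1-\eta)/2),
\end{align*}
and these three numbers are distinct. A random unitary on $Q^nE^n$ has $x=0$, which lies between $x_{\rm CP}$ and $x_{\rm DP}$ whenever $1/2<\eta<1$. However small the leak $1-\eta$, almost every such unitary obeys the data-processing inequality for large $n$ and has no approximate CP description.

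\medskip
\textit{Second example: one more qubit in the environment.}---Add to each copy of $E$ an uncorrelated, maximally mixed qubit. This leaves $I(R;E|Q)$ unchanged. It raises all three thresholds by one, while dimension-preserving unitaries now have $x=-1$. Their reduced dynamics are typically approximately CP for every $\eta$. They are typically exactly CP for $\eta>2/3$, and typically not exactly CP for $\eta<2/3$.

If the added qubit is instead in a state $\tau$ that is neither pure nor maximally mixed, the two norms in~(\ref{eq:exact}) are multiplied by $\|\tau\|$ and by $\Tr\tau^2<\|\tau\|$, respectively. For $\eta$ close to one, the first norm is then the larger. Hence neither can be dropped from the formula.

\onecolumngrid
\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}\textbf{\large Supplemental Material}\end{center}

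We write $B=QE$, $D=k\ell$ and $\gamma=k/\ell$. Identity factors are omitted, and $R$ is restricted to the support of $\rho_R$. We regard $B$ as a subspace of $\mathbb C^D=Q'E'$, so that $V$ is the restriction of a Haar unitary $U$. The indices $i$, $j$, $b$ label bases of $Q'$, $E'$, $B$. For any $D\times D$ matrix $W$, put $\Phi_W(M)=\Tr_{E'}[WMW^\dag]$, where $M$ may also act on other systems. For an operator $A=\sum_b|b\>\otimes a_b$, put
\begin{equation}
G_W(A)=\sum_{i,j,b}\<ij|W|b\>\;|i\>\<j|\otimes a_b,
\qquad\text{so that}\qquad G_W(A)G_W(A)^\dag=\Phi_W(AA^\dag).
\end{equation}

We use two standard facts about the Haar measure. The first is the second-moment formula behind decoupling~\cite{adhw,dbwr}:
\begin{equation}\label{eq:second}
\Ex\Tr_{Q'}[\Phi_V(M)\Phi_V(M')]=w_1(\Tr_BM)(\Tr_BM')+w_2\Tr_B[MM'],
\end{equation}
where
\[
0\le w_1=\frac{k(\ell^2-1)}{D^2-1}\le\frac1k,\qquad
\frac3{4\ell}\le w_2=\frac{\ell(k^2-1)}{D^2-1}\le\frac1\ell .
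\]
The second is the Poincar\'e inequality~\cite{meckes}. There is a universal constant $C$ such that every smooth real function $t(U)$ that ignores global phases satisfies
\begin{equation}\label{eq:poincare}
\operatorname{Var}t\le\frac CD\,\Ex|\nabla t|^2 .
\end{equation}
Here $|\nabla t|$ is the largest derivative of $t(e^{\mathrm ish}U)$ at $s=0$, over Hermitian $h$ with $\|h\|_2=1$.

\section{Estimates for Gaussian evolutions}

Let $\Gamma$ be a $D\times D$ matrix of independent centered complex Gaussians of variance $1/D$. Following Marcus and Pisier~\cite{mp}, we realize $U$ through the polar decomposition $\Gamma=U|\Gamma|$, whose two factors are independent. Then
\begin{equation}\label{eq:compare}
\Ex[\Gamma\,|\,U]=\kappa U\quad\text{with }\kappa\ge2^{-1/2},
\qquad
\Ex[\Phi_\Gamma(H)\,|\,U]=\kappa'\Phi_U(H)\quad\text{with }\kappa'\ge1/3,
\end{equation}
the second for every $H$ whose partial trace over $\mathbb C^D$ vanishes.

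Indeed, $\Ex|\Gamma|=\kappa\one$ by unitary invariance. The normalized second and fourth moments of $|\Gamma|$ are $1$ and $2$, so H\"older's inequality gives $1\le\kappa^{2/3}2^{1/3}$. Next, the map $X\mapsto\Ex|\Gamma|X|\Gamma|$ is unital and unitarily covariant, so it is a scalar $\kappa'$ on traceless matrices. Its trace as a linear map is $1+(D^2-1)\kappa'=\Ex(\Tr|\Gamma|)^2\ge D^2/2$, and $D\ge2$.

Part (i) of the next lemma is a rectangular variant of an estimate in Ref.~\cite{ht}. Part (ii) is an inequality for Gaussian chaos, of the kind studied in Ref.~\cite{hpis}.

\begin{lemma}\label{lem:moments}
Let $p\ge1$ be an integer.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Let $M\ge0$ act on $B$ and another system, with $\|M\|\le\ell$ and $\|\Tr_BM\|\le k$. If $p\le\min\{k,\ell\}$, then $\|\Ex\,\Phi_\Gamma(M)^p\|\le8^p$.
\item Let $H=H^\dag$ act on $\mathbb C^D$ and another system, with $\Tr_{\mathbb C^D}H=0$, and let $\nu=\|\Tr_{\mathbb C^D}H^2\|$. Then
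\[
\|\Ex\,\Phi_\Gamma(H)^{2p}\|^{1/2p}\le p\,\big(\|H\|/\ell+3\sqrt{\nu/D}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha=(i,j,b)$ and $\beta=(i',j',b')$, and let $u_\alpha,v_\alpha$ be independent bosonic annihilation operators. The operators $u_\alpha^\dag+v_\alpha$ and their adjoints all commute. By Wick's theorem, their vacuum moments are the moments of the entries of $\sqrt D\,\Gamma$ and of their conjugates.

Each expectation in the lemma thus becomes the vacuum expectation of a product of $2p$ factors. Every factor changes the number of particles of each kind by at most one. We may therefore compress every factor by the projector $\Pi$ onto states with at most $p$ particles of each kind, and it suffices to bound the norm of one compressed factor. For operator coefficients $X_{\alpha\beta}$ we have
\begin{equation}\label{eq:fock}
\Big\|\Pi\sum u_\alpha^\dag u_\beta\otimes X_{\alpha\beta}\Big\|\le p\,\Big\|\sum|\alpha\>\<\beta|\otimes X_{\alpha\beta}\Big\|,
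\qquad
\Big\|\Pi\sum u_\alpha^\dag v_\beta^\dag\otimes X_{\alpha\beta}\Big\|\le p\,\Big\|\sum X_{\alpha\beta}^\dag X_{\alpha\beta}\Big\|^{1/2}.
\end{equation}
The first bound holds because, on $m$ particles, the operator is a sum of $m$ copies of the one on the right. The second holds because creating an $m$th particle amounts to appending a tensor factor, symmetrizing, and multiplying by $\sqrt m$.

(i) Write $M=AA^\dag$. Then $\|\sum a_b^\dag a_b\|\le\ell$ and $\|\sum a_ba_b^\dag\|\le k$. With $X_\alpha=|i\>\<j|\otimes a_b$, the factor $G_\Gamma(A)$ becomes $D^{-1/2}(C_1+C_2^\dag)$, where $C_1=\sum u_\alpha^\dag\otimes X_\alpha$ and $C_2=\sum v_\alpha^\dag\otimes X_\alpha^\dag$. Now
\[
C_1^\dag C_1=\sum_\alpha X_\alpha^\dag X_\alpha+\sum_{\alpha,\beta}u_\beta^\dag u_\alpha\otimes X_\alpha^\dag X_\beta .
\]
The first sum has norm at most $k\ell$. For the second, $\sum|\beta\>\<\alpha|\otimes X_\alpha^\dag X_\beta$ is the tensor product of an identity, a swap, and $O=\sum|b'\>\<b|\otimes a_b^\dag a_{b'}$. We have $\|O\|\le\ell$, because for unit vectors $(\chi_b)$ and $(\zeta_b)$
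\[
\Big|\sum_{b,b'}\<a_b\chi_{b'}|a_{b'}\zeta_b\>\Big|^2\le\sum_{b,b'}\|a_b\chi_{b'}\|^2\sum_{b,b'}\|a_{b'}\zeta_b\|^2\le\ell^2 .
\]
Hence $\|C_1\Pi\|^2\le(k+p)\ell\le2D$. In the same way, $\|C_2\Pi\|^2\le(\ell+p)k\le2D$. Each compressed factor therefore has norm at most $\sqrt8$.

(ii) Here $b$ runs over a basis of $\mathbb C^D$. Write $H=\sum|b\>\<b'|\otimes H_{bb'}$ and $X_{\alpha\beta}=\delta_{jj'}|i\>\<i'|\otimes H_{bb'}$. The factor $D\,\Phi_\Gamma(H)$ becomes
\[
\sum_{\alpha,\beta}\big(u_\alpha^\dag u_\beta+u_\alpha^\dag v_\beta^\dag+v_\alpha u_\beta+v_\beta^\dag v_\alpha+\delta_{\alpha\beta}\big)\otimes X_{\alpha\beta}.
\]
The last term vanishes by hypothesis. We bound the other four, after compression, by~(\ref{eq:fock}). The first has norm at most $pk\|H\|$. The second, and its adjoint the third, have norm at most $p\sqrt{D\nu}$, since $\sum X_{\alpha\beta}^\dag X_{\alpha\beta}=D\Tr_{\mathbb C^D}H^2$. The fourth has norm at most $p\|H'\|$, where $H'$ is the partial transpose of $H$ on $\mathbb C^D$. Every positive $Z$ satisfies $Z\le D\,\one\otimes\Tr_{\mathbb C^D}Z$, and $\Tr_{\mathbb C^D}H'^2=\Tr_{\mathbb C^D}H^2$. Thus $\|H'\|\le\sqrt{D\nu}$. Adding the four bounds and dividing by $D$ proves the claim.
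\end{proof}

\section{Proof of Theorem~\ref{th:one}}

The lower bound was explained in the main text. For the upper bound, let $\mathcal M_X$ be the compact convex set of states $(\id_R\otimes\mE)(\rho_{RQ})$, where $\mE:Q\to X$ is a channel. For an operator $A$ from an auxiliary space into $XR$, define
\[
\|A\|_X=\max_{\tau\in\mathcal M_X}\|\sqrt\tau A\|_1=\max_{\tau\in\mathcal M_X}F(AA^\dag,\tau).
\]
This is a seminorm. With $A_0=\rho_{RB}^{1/2}$, we have $\frec=\|A_0\|_B$ and $f(V)=\|G_V(A_0)\|_{Q'}$.

For $A=\sum_b|b\>\otimes a_b$ mapping into $BR$, set $y_b=\rho_R^{1/2}a_b$ and define the two norms
\[
r(A)=\Tr\Big(\sum_by_by_b^\dag\Big)^{1/2}=F(\Tr_BAA^\dag,\rho_R),
\qquad
c(A)=\gamma^{-1/2}\Tr\Big(\sum_by_b^\dag y_b\Big)^{1/2}=\gamma^{-1/2}\|\rho_R^{1/2}A\|_1 .
\]
Both $\Ex f$ and $\Ex f_0$ will be compared with
\begin{equation}\label{eq:K}
K=\min_{A_0=A'+A''}\{r(A')+c(A'')\}.
\end{equation}

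\begin{lemma}\label{lem:upper}
If $\ell\ge\log k$, then $\Ex\|G_V(A)\|_{Q'}\le16\,(\|A\|_B+c(A))$ for every $A$.
\end{lemma}

\begin{proof}
We begin with two dual descriptions. For every matrix $Z$, one has $\|Z\|_1^2=\inf_\omega\Tr[Z\omega^{-1}Z^\dag]$, the infimum being over invertible states. The function $\Tr[\tau A\omega^{-1}A^\dag]$ is linear in $\tau$ and convex in $\omega$. The minimax theorem then gives
\begin{equation}\label{eq:dual1}
\|A\|_X^2=\inf_\omega s_X(A\omega^{-1}A^\dag),\qquad\text{where}\quad s_X(T)=\max_{\tau\in\mathcal M_X}\Tr[\tau T].
\end{equation}
Next, let $\theta(T_R)=(\Tr_R[T_R\rho_{RQ}])^{\mathsf T}$. This map from $R$ to $Q$ is CP, since a pure component of $\rho_{RQ}$ with coefficient matrix $\varphi$ contributes $\varphi^\dag T_R\varphi$. Represent a channel by its Choi operator $J\ge0$ on $XQ$, which satisfies $\Tr_XJ=\one$. Semidefinite duality~\cite{krs} gives, for $T\ge0$,
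\begin{equation}\label{eq:dual2}
s_X(T)=\max_J\Tr[J\,\theta(T)]=\inf\{\Tr Y:\ Y>0,\ \one_X\otimes Y\ge\theta(T)\}.
\end{equation}

Fix $\epsilon>0$. Take a state $\omega_1$ that is nearly optimal for $\|A\|_B^2$ in~(\ref{eq:dual1}), and a state $\omega_2$ that is nearly optimal for $\|\rho_R^{1/2}A\|_1^2$. Put
\[
\omega=(\omega_1+\omega_2)/2,\qquad T=A\omega^{-1}A^\dag,\qquad M=\theta(T).
\]
We have $\omega^{-1}\le2\omega_1^{-1}$, $\omega^{-1}\le2\omega_2^{-1}$ and $\Tr M=\Tr[\rho_RT]$. We can therefore arrange that $\gamma^{-1}\Tr M\le2c(A)^2+\epsilon$, and that $M\le\one_B\otimes Y_1$ for some $Y_1>0$ with $\Tr Y_1\le2\|A\|_B^2+\epsilon$. Define
\[
Y=Y_1+\gamma^{-1}\Tr_BM,\qquad\widetilde M=\ell\,Y^{-1/2}MY^{-1/2},\qquad\Omega=\Phi_\Gamma(\widetilde M).
\]
Then $\|\widetilde M\|\le\ell$ and $\|\Tr_B\widetilde M\|\le k$. The integer $p=\lceil\log k\rceil$ is at most $\min\{k,\ell\}$, so Lemma~\ref{lem:moments} gives $\|\Ex\,\Omega^p\|\le8^p$.

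Now apply~(\ref{eq:dual1}) to $G_\Gamma(A)$, with the state $(\one_{E'}/\ell)\otimes\omega$. The maps $\theta$ and $\Phi_\Gamma$ act on different systems, so
\[
\|G_\Gamma(A)\|_{Q'}^2\le s_{Q'}\big(\ell\,\Phi_\Gamma(T)\big)=\max_J\Tr[J\,Y^{1/2}\Omega Y^{1/2}].
\]
We have $\Omega\le32+32^{1-p}\Omega^p$. Every Choi operator in the maximum satisfies $\Tr[JY]=\Tr Y$ and $J\le k\,\one$. The maximum is thus at most $32\Tr Y+32^{1-p}k\Tr[Y\Omega^p]$, a bound in which the channel no longer appears. Taking the expectation,
\[
\Ex\|G_\Gamma(A)\|_{Q'}^2\le32\,(1+k^24^{-p})\Tr Y\le128\,\big(\|A\|_B^2+c(A)^2+\epsilon\big).
\]
Finally, $W\mapsto\|G_W(A)\|_{Q'}$ is a seminorm. By~(\ref{eq:compare}) and Jensen's inequality, $\Ex\|G_V(A)\|_{Q'}\le\sqrt2\,\Ex\|G_\Gamma(A)\|_{Q'}$. Letting $\epsilon\to0$ proves the lemma.
\end{proof}

The next lemma is a Khintchine inequality of the type found in Ref.~\cite{lpp}. Its proof is the truncation argument of Haagerup and Musat~\cite{hm}.

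\begin{lemma}\label{lem:lower}
$K\le\sqrt8\;\Ex f_0(V)$.
\end{lemma}

\begin{proof}
Write $\rho_R^{1/2}A_0=\sum_b|b\>\otimes y_b$ and $G=G_V(\rho_R^{1/2}A_0)$, so that $f_0(V)=\|G\|_1/\sqrt k$. The norm dual to an infimal convolution such as~(\ref{eq:K}) is the maximum of the two dual norms. Hence there are matrices $z_b$ with
\[
\sum_bz_bz_b^\dag\le k,\qquad\sum_bz_b^\dag z_b\le\ell,\qquad\sum_b\Tr[y_bz_b^\dag]=\sqrt k\,K .
\]
Let $Z=G_\Gamma(\sum_b|b\>\otimes z_b)$. Since $V$ is an isometry, (\ref{eq:compare}) gives $\Ex\Tr[GZ^\dag]=\kappa\sqrt k\,K$. Also, $\Ex ZZ^\dag\le\one$ and $\Ex Z^\dag Z\le\one$. By Wick's theorem,
\[
\Ex(ZZ^\dag)^2=(\Ex ZZ^\dag)^2+\Ex\big[Z\,\Ex(Z^\dag Z)\,Z^\dag\big]\le2,
\]
and likewise $\Ex(Z^\dag Z)^2\le2$.

Cut the singular values of $Z$ at one, and write $Z=Z_1+\Delta$ with $\|Z_1\|\le1$. Because $\max\{s-1,0\}\le s^2/4$, both $\Ex\Delta\Delta^\dag$ and $\Ex\Delta^\dag\Delta$ are at most $1/8$.

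Split $G=G'+G''$ according to the optimal decomposition in~(\ref{eq:K}). The entries of $V$ are uncorrelated and have variance $1/D$, so
\[
\Tr(\Ex G'G'^\dag)^{1/2}=\sqrt k\,r(A'),\qquad\Tr(\Ex G''^\dag G'')^{1/2}=\sqrt k\,c(A'').
\]
View a random matrix as a block row, or a block column, indexed by the probability space. The duality between trace norm and operator norm then yields
\[
|\Ex\Tr[G\Delta^\dag]|\le\Tr(\Ex G'G'^\dag)^{1/2}\,\|\Ex\Delta\Delta^\dag\|^{1/2}+\Tr(\Ex G''^\dag G'')^{1/2}\,\|\Ex\Delta^\dag\Delta\|^{1/2}\le\sqrt k\,K/\sqrt8 .
\]
Therefore $\kappa\sqrt k\,K\le\Ex\|G\|_1+\sqrt k\,K/\sqrt8$. Since $\kappa\ge2/\sqrt8$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Take the optimal decomposition $A_0=A'+A''$. Every state in $\mathcal M_X$ has marginal $\rho_R$, and fidelity does not decrease under partial trace. Hence $\|A'\|_B\le r(A')$ and $\|G_V(A')\|_{Q'}\le r(A')$. In particular, $\|A''\|_B\le\frec+r(A')$. Applying Lemma~\ref{lem:upper} to $A''$, we obtain
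\begin{equation}\label{eq:fK}
\Ex f(V)\le r(A')+16\,\big(\frec+r(A')+c(A'')\big)\le16\,\frec+17K .
\end{equation}
Since $17\sqrt8<49$, Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:two}}

Here $A_0=(\rho_{RB}^{\otimes n})^{1/2}$, while $\frec$ and the entropies of $\rho$ refer to one copy. Fix $\delta>0$. Let $\Pi_R$ and $\Pi_{RB}$ be the $\delta$-typical projectors of $\rho_R^{\otimes n}$ and $\rho_{RB}^{\otimes n}$. Put $\tilde A=\Pi_RA_0\Pi_{RB}$ and $\tilde\rho=\tilde A\tilde A^\dag$. Then $\|A_0-\tilde A\|_2$ and $\|\rho_{RB}^{\otimes n}-\tilde\rho\|_1$ are exponentially small, and
\[
\operatorname{rank}\tilde\rho\le2^{n(S(RB)+\delta)},\quad
\|\tilde\rho\|\le2^{-n(S(RB)-\delta)},\quad
\operatorname{rank}\tilde\rho_R\le2^{n(S(R)+\delta)},\quad
\|\tilde\rho_R\|\le2^{-n(S(R)-\delta)}.
\]

(a) By~(\ref{eq:second}), $\Ex\|\Phi_V(\tilde\rho)-\tilde\rho_R\otimes\one/k\|_2^2\le\Tr[\tilde\rho^2]/\ell$. The difference has rank at most $k\operatorname{rank}\tilde\rho_R$. Its mean trace norm is thus at most $(\gamma\,2^{-n(x_{\rm CP}-2\delta)})^{1/2}$, which tends to zero for small $\delta$. Hence $\Ex f_0(V)\to1$, and so $\Ex f(V)\to1$.

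(b) By H\"older's inequality,
\[
r(A_0-\tilde A)\le\|A_0-\tilde A\|_2,\qquad
c(\tilde A)\le\gamma^{-1/2}\,\|\Pi_R\rho_R^{\otimes n}\|^{1/2}(\operatorname{rank}\tilde\rho)^{1/2}\le\big(\gamma^{-1}2^{n(x_{\rm CP}+2\delta)}\big)^{1/2}.
\]
Choosing $\delta$ small shows that $K$ is exponentially small. For large $n$ we have $\ell\ge\log k$. By multiplicativity of the fidelity of recovery, (\ref{eq:fK}) then reads
\begin{equation}\label{eq:fKn}
\Ex f(V)\le16\,\frec^n+17K .
\end{equation}
As $\frec<1$, the first claim follows.

For the second claim, note that $K=K(\gamma)$ depends on the final dimensions only through $\gamma$. Choose $x'<x_{\rm CP}$ with $x-x'<-2\log\frec$. Take any admissible sequence of final dimensions whose ratio $\gamma'$ has exponent $x'$. Part (a) and~(\ref{eq:fKn}), applied to that sequence, give $K(\gamma')\ge1/18$ for large $n$. By~(\ref{eq:K}), $K(\gamma)\ge\sqrt{\gamma'/\gamma}\,K(\gamma')$, and so $\frec^n=o(K(\gamma))$. Then~(\ref{eq:fKn}) and Lemma~\ref{lem:lower} give $\Ex f(V)\le(17\sqrt8+o(1))\,\Ex f_0(V)$.

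(c) Let $m=\min\{\log k+nS(R),\ \log\ell+nS(RB)\}$. Subadditivity and the Araki--Lieb inequality give $S(\sigma_{R^nQ'})\le m$. By~(\ref{eq:second}), $\Ex\Tr[\Phi_V(\tilde\rho)^2]\le2^{1+n\delta-m}$, so typically $\Tr[\Phi_V(\tilde\rho)^2]\le2^{2n\delta-m}$. The entropy of a state is at least minus the logarithm of its purity. Moreover, $\Phi_V(\tilde\rho)$ is exponentially close to $\sigma_{R^nQ'}$, on a space of dimension $2^{O(n)}$. Fannes' inequality then shows that typically $S(\sigma_{R^nQ'})\ge m-3n\delta$.

The same argument applies with $R$ omitted. Since $\delta$ is arbitrary,
\[
\tfrac1nI(R^n;Q')_\sigma\ \longrightarrow\ \min\big\{\max\{x-x_{\rm CP},0\},\ I(R;QE)\big\}
\]
in probability. By hypothesis, $0<I(R;Q)<I(R;QE)$. The limit is therefore smaller than $I(R;Q)$ for $x<x_{\rm DP}$, and larger for $x>x_{\rm DP}$.\qed

\section{Proof of Theorem~\ref{th:three}}

(a) If there is no assignment map, the rule $\Tr_R[X_R\rho_{RQ}]\mapsto\Tr_R[X_R\rho_{RB}]$ is not well defined. So there is a Hermitian $X_R$ with $\Tr_R[X_R\rho_{RQ}]=0$ and $M=\Tr_R[X_R\rho_{RB}]\ne0$. CPTP reduced dynamics would force $\Phi_V(M^{\otimes n})=0$. The function $\|\Phi_V(M^{\otimes n})\|_2^2$ is real analytic on the unitary group, which is connected, and it has positive mean by~(\ref{eq:second}). Its zero set therefore has measure zero.

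(b) By tomographic completeness, the only linear map that reproduces $\sigma_{R^nQ'}$ is $\Phi_V\circ\Lambda^{\otimes n}$, and this map preserves the trace. Put
\[
N=L^{\otimes n},\qquad J=\Phi_V(N),\qquad\lambda=\|L\|^n=\|N\|,\qquad\nu=\|\Tr_BL^2\|^n=\|\Tr_{B^n}N^2\| .
\]
We have to decide whether $J\ge0$. Note that $\Tr_{Q'}J=\Tr_{B^n}N=\one$.

Regard $N$ as an operator on $\mathbb C^D\otimes Q^n$, and let $H=N-\one/D$. Then $\Tr_{\mathbb C^D}H=0$, $\|H\|\le2\lambda$, $\|\Tr_{\mathbb C^D}H^2\|\le\nu$, and $\Phi_U(H)=J-\one/k$. Apply Lemma~\ref{lem:moments}(ii) with $p=\lceil\log(kd_Q^n)\rceil=O(n)$. Together with the bound $\|X\|^{2p}\le\Tr X^{2p}$ for Hermitian $X$, Eq.~(\ref{eq:compare}) and Jensen's inequality, it gives
\begin{equation}\label{eq:Jnorm}
\big(\Ex\|J-\one/k\|^2\big)^{1/2}\le\frac{O(n)}k\,\big(\gamma\lambda+\sqrt{\gamma\nu}\big).
\end{equation}
If $x<x_{\rm ex}$, both $\gamma\lambda$ and $\gamma\nu$ are exponentially small. Typically, then, $\|J-\one/k\|<1/k$, and $J$ is positive.

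Suppose from now on that $x>x_{\rm ex}$. Let $N'=UNU^\dag$. A dot denotes the derivative along $e^{\mathrm ish}U$, with $\|h\|_2=1$, so that $\dot J=\mathrm i\Tr_{E'}[h,N']$. There are two cases.

\medskip
\emph{First case: $\|\Tr_BL^2\|>\|L\|$.} Both $\gamma\nu$ and $\nu/\lambda$ grow exponentially. By~(\ref{eq:Jnorm}), typically $\|J\|<\nu/(2\ell)$.

Let $|\phi\>$ be a unit eigenvector of $\Tr_{B^n}N^2$ with eigenvalue $\nu$, and define $t=\Tr[\,|\phi\>\<\phi|\,J^2]$. By~(\ref{eq:second}), $\Ex t\ge3\nu/(4\ell)$. Let $q$ run over a basis of $Q^n$, and consider the blocks $J_q=\<\phi|J|q\>$ and $N'_q=\<q|N'|\phi\>$. They satisfy $\sum_q\|J_q\|_2^2=t$ and $\sum_q\|N'_q\|_2^2=\nu$. Hence
\[
|\dot t|\le2\,\Big|\sum_q\Tr\big[(J_q\otimes\one_{E'})\,[h,N'_q]\big]\Big|\le4\sum_q\|J_q\|\,\|N'_q\|_2\le4\sqrt{t\nu}.
\]
By~(\ref{eq:poincare}), $\operatorname{Var}t\le16C\nu\,\Ex t/D=O(1/k)\,(\Ex t)^2$. Since $k\to\infty$, typically $t>\nu/(2\ell)>\|J\|$. But $J\ge0$ would imply $t\le\|J\|\Tr[\,|\phi\>\<\phi|\,J]=\|J\|$. So typically $J$ is not positive.

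\medskip
\emph{Second case: $\|\Tr_BL^2\|\le\|L\|$.} Now $\nu\le\lambda$, and $\gamma\lambda$ grows exponentially. By~(\ref{eq:Jnorm}), $\Ex\|J\|^2=O(n^2)\,\lambda^2/\ell^2$.

The operator $L$ has a negative eigenvalue because the configuration is not Markov, and a positive one because $\Tr_BL=\one$. Take an eigenvector with negative eigenvalue on the first copy. Take an eigenvector whose eigenvalue has modulus $\|L\|$ on the largest possible even number of the other copies. If one copy is left, take an eigenvector with positive eigenvalue on it. The product is a unit vector $|\xi\>$ with $N|\xi\>=-\lambda'|\xi\>$. Here $c_0\lambda\le\lambda'\le\lambda$, for some $c_0>0$ independent of $n$.

Let $Z=\Phi_V(|\xi\>\<\xi|)$, which is a state, and define $t=\Tr[ZJ]$. For large $n$, (\ref{eq:second}) gives
\[
\Ex t\le\frac1k-\frac{3\lambda'}{4\ell}\le-\frac{c_0\lambda}{2\ell},
\qquad
\Ex\Tr[Z\,\Phi_V(N^2)]\le\frac\nu k+\frac{\lambda^2}\ell\le\frac{2\lambda^2}\ell .
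\]
The derivative of $t$ has two terms. Since $\|\dot Z\|_1\le2$, the first satisfies $|\Tr[\dot ZJ]|\le2\|J\|$. For the second, the Cauchy--Schwarz inequality gives
\[
|\Tr[Z\dot J]|^2\le4\Tr[(Z\otimes\one_{E'})h^2]\;\Tr[(Z\otimes\one_{E'})N'^2]\le4\Tr[Z\,\Phi_V(N^2)].
\]
In the last step we used that $h$ acts only on $Q'E'$, and that the marginal of $Z$ on $Q'$ is at most $\one$. By~(\ref{eq:poincare}),
\[
\operatorname{Var}t=O\Big(\frac{n^2}D+\frac1k\Big)\frac{\lambda^2}{\ell^2}=o\big((\Ex t)^2\big).
\]
So typically $t<0$, and $J$ is not positive.\qed

\end{document}
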